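# A Competitive Test for the Equality of Several Covariance Functions under Smooth Non-Gaussian Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-sample equal covariance function (ECF) problem, the $L^2$-norm based test and the dimension-reduction based tests win at different alternatives. We construct one test that competes with every test depending on the data only through the inner products of the residual curves, even a test tailored to the true distributions. The curves may be non-Gaussian, with a different unknown law in each group. We assume a variance bound for quadratic forms of the standardized scores and a one-sided bound on the Hessian of their log-density, both with a known constant. Nothing is assumed about the covariance spectra. The test controls its size in finite samples. If some competitor detects an alternative with $m$ curves per group, our test detects it with $O(m\min(m,J))$ curves per group, where $k$ is fixed and $J\le\infty$ is the rank of the average covariance function. No test can improve this order in this model.

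Short Title: Competitive Testing of Several Covariance Functions

## 1 Introduction

Two kinds of procedures are commonly used to compare the covariance functions of functional samples. Panaretos et al. (2010) and Fremdt et al. (2013) project the curves on a few principal components and compare the standardized scores. Zhang (2013), Pigoli et al. (2014) and Boente et al. (2018) use a distance between the whole sample covariance functions. Guo and Zhang (2016) proved that Zhang's $L^2$-norm based test is root-$n$ consistent and compared the two approaches by simulation. Neither dominated. The outcome depended on the eigenvalue decay, the location of the signal, the number of components retained and the distribution of the curves. A practitioner knows none of these in advance. Can one test be guaranteed to succeed wherever any of these procedures, or a better one, succeeds?

Known optimality results answer different questions. Cai and Ma (2013) obtained minimax rates in the Frobenius norm, and Hansen et al. (2026) studied local optimality against dense alternatives. Hagrass et al. (2024) and Santoro and Panaretos (2025) gave separation guarantees for spectrally regularized two-sample tests. Shu and Zhu (2026) transform the data before comparing covariance matrices, and note that no transformation should be expected to be best everywhere. We want a comparison at each individual alternative.

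We borrow the competitive criterion of Acharya et al. (2012). For discrete distributions, they showed that about $m^{3/2}$ observations suffice to match the best $m$-sample test that is invariant under relabelling. Here the natural competitors are the tests that use only the inner products of the residual curves. They include the $L^2$-norm based test with all its usual calibrations, the principal component tests, and the tests based on the square root and Procrustes distances.

We work in a nonparametric model given by a fourth-moment condition and a smoothness condition on the scores (Assumption A). In this model, squaring the sample size is both sufficient and necessary to match every competitor, up to a constant factor. The main step is an explicit condition on the covariance functions under which no competitor can have appreciable power.

Section 2 describes the model and the test. Section 3 gives its power and optimality, and Section 4 compares it with the earlier tests. All proofs are in the Appendix.

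## 2 The Proposed Test

Let $\mathcal H=\mathcal L^2(\mathcal T)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Covariance functions are identified with operators. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{op}$ for the operator norm. The $k\ge2$ independent samples are

$$y_{il}=\eta_i+v_{il},\qquad v_{il}=B_iz_{il},\qquad l=1,\dots,n_i;\ i=1,\dots,k. \tag{2.1}$$

Here $\eta_i\in\mathcal H$ and the Hilbert–Schmidt operator $B_i:\ell^2\to\mathcal H$ are unknown. The $z_{il}$ are independent copies of a sequence $z_i$ of uncorrelated scores with mean 0 and variance 1. The $i$-th covariance function is $\gamma_i=B_iB_i^*$, and we test

$$H_0:\gamma_1=\gamma_2=\cdots=\gamma_k. \tag{2.2}$$

Fix $\kappa\ge2$. For every $i$ and $q$, we require the following of the vector $z$ formed by the first $q$ scores of $z_i$.

**Assumption A**

1. $\mathrm{Var}(z^TAz)\le\kappa\|A\|^2$ for every $q\times q$ matrix $A$.
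2. $z$ has a positive $C^2$ density $p$ with $\nabla^2\log p\succeq-\kappa I$.

The scores need not be independent. Their laws are unknown and may differ between groups, even under $H_0$. Condition A1 holds in the factor models of Bai and Saranadasa (1996) and Li and Chen (2012). For independent scores, Assumption A says that each score has fourth moment at most $\kappa+1$ and satisfies $(\log p)''\ge-\kappa$. For suitable $\kappa$, this covers normal, logistic and $t_\nu$ scores with $\nu>4$, and any law with finite fourth moment that has an independent normal component.

Fix $\alpha\in(0,1/2)$, and put $n=\min_in_i$ and $\bar\gamma=k^{-1}\sum_i\gamma_i$. Form the paired differences and the pooled curves

$$\xi_{il}=(y_{i,2l}-y_{i,2l-1})/\sqrt2,\qquad x_l=k^{-1/2}\sum_{i=1}^k\xi_{il}.$$

They have mean zero and covariances $\gamma_i$ and $\bar\gamma$. Split the indices $l$ into eight folds of size $L=\lfloor n/16\rfloor$. The test uses constants $c_0\in(0,1]$, $t_0$ and $n_0$. Inverses are Moore–Penrose inverses.

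1. Let $V$ be the span of the first $d=\lfloor c_0\sqrt n\rfloor$ pooled curves in fold 1, and let $P_V$ be the orthogonal projection on $V$.
2. Let $\hat\Gamma$ be the average of $P_Vx_l\otimes P_Vx_l$ over fold 2, and put $Q=\hat\Gamma^{-1/2}P_V$.
3. Regress $x_l$ on $Qx_l$ by least squares, separately in folds 3 and 4. This gives operators $\hat R_1,\hat R_2:V\to\mathcal H$. Put
$$K_1=Q^*Q,\qquad K_2=(I-\hat R_1Q)^*(I-\hat R_2Q).$$
4. For an operator $K$, let $\hat\sigma^2(K)$ be the average of $\langle x,Kx'\rangle^2$ over $L$ disjoint pairs, with $x$ from fold 5 and $x'$ from fold 6.
5. For groups $i<j$, let $\hat\Delta$ and $\hat\Delta'$ be the averages of $\xi_{il}\otimes\xi_{il}-\xi_{jl}\otimes\xi_{jl}$ over folds 7 and 8. Put $T(K,K')=\mathrm{tr}(\hat\Delta K\hat\Delta'K'^*)$.

The test $\psi_n$ rejects $H_0$ if $n\ge n_0$ and, for some $i<j$, either

$$|T(K,K')|>t_0\,\hat\sigma(K)\hat\sigma(K')/L\quad\text{for some }(K,K')\in\{(I,I)\}\cup\{K_1,K_2\}^2, \tag{2.3}$$

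or

$$|\mathrm{tr}(K_2\hat\Delta)|>t_0\,\hat\sigma(K_2)/\sqrt L. \tag{2.4}$$

The statistic $T(I,I)$ is a split-sample $L^2$-norm statistic, and $T(K_1,K_1)$ is a dimension-reduction statistic. The others examine what the projection leaves out. The random subspace follows the range finder of Halko et al. (2011). Removing a low-rank part before estimating a trace, as in (2.4), is an idea used by Meyer et al. (2021).

**Theorem 1.** *There are $t_0$ and $n_0$, depending only on $(\alpha,\kappa,k)$, such that under Assumption A1 and the null hypothesis (2.2), $\psi_n$ rejects with probability at most $\alpha$. This holds for all sample sizes and all $c_0\in(0,1]$.*

## 3 Power of the Proposed Test

Call a test *basis-free* if it is a possibly randomized function of the inner products of the residual curves $y_{il}-\bar y_i$. Such a test ignores the group means and the choice of orthonormal basis. The test $\psi_n$ is basis-free.

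Let $\theta$ denote a full specification of (2.1) satisfying Assumption A. The *size* of a test is the supremum of its rejection probability over all such $\theta$ satisfying $H_0$. For an alternative $\theta$, let $n^*(\theta)$ be the least $m$ for which some basis-free test, using $m$ curves per group, has power at $\theta$ exceeding its size by at least $\alpha$. This competitor may be designed with complete knowledge of $\theta$.

We first limit what any competitor can see. Let $J\in\{1,2,\dots,\infty\}$ be the rank of $\bar\gamma$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Given $m\ge1$, let $\mu>0$ be the largest solution of

$$\sum_r\min(\lambda_r/\mu,1)^2=\min(2km,J). \tag{3.1}$$

Let $G=\max(\bar\gamma,\mu)$ be obtained from $\bar\gamma$ by raising every eigenvalue below $\mu$ to $\mu$. Define

$$\mathcal S_m=\max_{i,j}\Big\{m\,\|G^{-1/2}(\gamma_i-\gamma_j)G^{-1/2}\|^2+\mathrm{tr}^2\big[G^{-1}(\gamma_i-\gamma_j)\big]\Big\}. \tag{3.2}$$

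**Theorem 2.** *There is $c_*>0$, depending only on $(\alpha,\kappa,k)$, with the following property. If $\theta$ satisfies Assumption A and $\mathcal S_m\le c_*$, then the power at $\theta$ of any basis-free test using $m$ curves per group exceeds its size by at most $\alpha/2$.*

Our main result shows that $\psi_n$ detects every alternative that Theorem 2 does not exclude.

**Theorem 3.** *There are $c_0$ and $C_1$, depending only on $(\alpha,\kappa,k)$, such that $\psi_n$ has power at least $1-\alpha$ at every alternative $\theta$ satisfying Assumption A and*

$$n\ge C_1\,n^*(\theta)\min\{n^*(\theta),J\}. \tag{3.3}$$

*The conclusion also holds if (3.3) is replaced by either of the following conditions:*

*(a) $n\ge C_1m\min(m,J)$ for some $m$ with $\mathcal S_m>c_*$;*

*(b) $n\max_{i,j}\|\gamma_i-\gamma_j\|^2\ge C_1\|\bar\gamma\|^2$.*

By (b), $\psi_n$ keeps the root-$n$ consistency of the $L^2$-norm based test.

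The proof of Theorem 2 uses a single null distribution, whose curves are linear images of the true scores and of additional normal scores. Hence (3.3) also covers competitors whose size is controlled only on that smaller family. In particular, at a Gaussian alternative it covers competitors that are valid only for Gaussian data.

The next theorem shows that the order in (3.3) is exact.

**Theorem 4.** *For each $\varepsilon>0$ there are $c>0$ and $m_0$, depending only on $(\varepsilon,\kappa,k)$, with the following property. Let $m\ge m_0$, $1\le J\le\infty$ and $n\le c\,m\min(m,J)$. Take any test using $n$ curves per group, basis-free or not. Then there is an alternative $\theta$ satisfying Assumption A, with $\mathrm{rank}(\bar\gamma)\le J$ and $n^*(\theta)\le m$, at which its power exceeds its size by at most $\varepsilon$.*

The alternatives used in Theorem 4 have one non-Gaussian group. The theorem concerns the full model and makes no claim about its Gaussian submodel.

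## 4 Comparison with the Earlier Tests

Neither the $L^2$-norm based test nor a test using a fixed number $q$ of principal components satisfies (3.3), even with its right side replaced by an arbitrary function of $n^*$. To see this, take two Gaussian groups with

$$\gamma_1=\sum_{r\le q}e_r\otimes e_r,\qquad\gamma_2=\gamma_1+\epsilon\,e_{q+1}\otimes e_{q+1},$$

where the $e_r$ are orthonormal.

By Lemma 1(a) in the Appendix, under Assumption A any $q+1$ paired differences from group $i$ almost surely span a space of dimension $\min(q+1,\mathrm{rank}\,\gamma_i)$. Comparing these dimensions gives size 0 and power 1. Thus $n^*\le2q+2$ for every $\epsilon>0$.

Now fix any large $n$ and let $\epsilon\to0$. The statistics and critical values of the earlier tests converge almost surely to their values at $\epsilon=0$. Their limiting power is therefore at most the null probability that the statistic reaches the critical value.

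Theorems 2 and 3 also quantify the high-frequency setting studied by Guo and Zhang (2016). Suppose that $\gamma_1$ has eigenvalues $r^{-a}$, $r\ge1$, with $a>1$, and that $\gamma_2$ doubles the $s$-th of them. Then $\mu\asymp m^{-a}$ and $\mathcal S_m\asymp m\min\{1,(m/s)^{2a}\}$. So every basis-free test needs at least of order $s^{2a/(2a+1)}$ curves. The test $\psi_n$ needs at most of order $s^{4a/(2a+1)}\le s^2$, whereas the $L^2$ rate in (b) asks for $s^{2a}$.

These results concern orders of sample size, and we have not optimized the constants. Tests using pointwise values or a prescribed basis are not among the competitors. The $t_4$ scores in some simulations of Guo and Zhang (2016) violate A1 and are not covered.

## Appendix

Below, $c$ and $C$ are positive constants depending only on $(\alpha,\kappa,k)$, and $N=km$. We work in the closure of the range of $\bar\gamma$, which contains all centred curves. Total variation distance is denoted by $\mathrm{TV}$.

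Joining independent score sequences preserves Assumption A. For A2 this is immediate. For A1, the diagonal blocks and the off-diagonal block pairs of a quadratic form are uncorrelated, and $\kappa\ge2$. By truncation, A1 extends to trace class operators. It also gives

$$\mathrm E|Az|^4\le(1+\kappa)\|A\|^4\quad\text{for Hilbert–Schmidt }A. \tag{A.1}$$

Part (b) of the first lemma is a non-Gaussian form of the integration by parts used in Malliavin calculus (Nualart, 2006).

**Lemma 1.** *Let the score sequence $z$ satisfy A2.*

*(a) If $\|A\|_{op}\le1$ and $\|A\|=s\in(0,\infty)$, then $P(|Az|\le\epsilon s)\le(e\kappa\epsilon^2)^{s^2/2}$ for all $\epsilon>0$.*

*(b) Let $Z=Uz\in\mathbb R^q$ with $UU^*=I$. Let $\mathcal G_t(Z)$, $0\le t\le1$, be a vector of quadratic forms with coefficients smooth in $t$. Let $\chi:\mathbb R^q\to[0,1]$ be smooth. Suppose that near the support of $\chi$, the derivative of $\mathcal G_t$ along a smooth vector field $W_t$ equals $\partial_t\mathcal G_t$. Then*

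$$\mathrm{TV}(\mathcal G_0,\mathcal G_1)\le P(\chi\ne1)+\sup_t\big\{\kappa\,\mathrm E|\chi W_t|^2+\mathrm E\|\nabla(\chi W_t)\|^2\big\}^{1/2}.$$

*Proof.* First take finitely many scores, with density $e^{-h}$. For a smooth compactly supported field $W$, put $\delta W=\langle\nabla h,W\rangle-\mathrm{div}\,W$. Integration by parts gives

$$\mathrm E\langle\nabla f,W\rangle=\mathrm E(f\,\delta W),\qquad \mathrm E(\delta W)^2=\mathrm E\langle W,\nabla^2h\,W\rangle+\mathrm E\,\mathrm{tr}(\nabla W\nabla W).$$

If $\nabla^2h\preceq H$ for a constant positive definite matrix $H$, it follows that

$$|\mathrm E\langle\nabla f,W\rangle|^2\le\mathrm Ef^2\,\big\{\mathrm E\langle W,HW\rangle+\mathrm E\|\nabla W\|^2\big\}. \tag{A.2}$$

Radial cut-offs remove the support restriction whenever $\langle\nabla f,W\rangle$ is integrable.

(a) The density proportional to $e^{-h-u|Az|^2}$ satisfies (A.2) with $H=(\kappa+2u)I$. Taking $f$ affine and $W$ constant shows that its covariance is at least $(\kappa+2u)^{-1}I$. Hence

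$$-\frac{d}{du}\log\mathrm Ee^{-u|Az|^2}\ge\frac{s^2}{\kappa+2u},\qquad\text{so}\qquad\mathrm Ee^{-u|Az|^2}\le(1+2u/\kappa)^{-s^2/2}.$$

The last bound passes to infinitely many scores. Apply Markov's inequality with $u=1/(2\epsilon^2)$.

(b) Let $U_l$ be the restriction of $U$ to the first $l$ scores. For smooth $f$ and $W$ with compact support, apply (A.2) to $f\circ U_l$ and $U_l^*W\circ U_l$, and let $l\to\infty$. After cut-offs, this proves (A.2) for $Z$ with $H=\kappa I$.

Now let $f$ be smooth and compactly supported, with $|f|\le1$. Then

$$\frac d{dt}\mathrm E[\chi f(\mathcal G_t)]=\mathrm E\langle\nabla(f\circ\mathcal G_t),\chi W_t\rangle.$$

Apply (A.2), integrate over $t$, and take the supremum over $f$. ∎

For a bounded operator $K$, put $\sigma(K)=\|\bar\gamma^{1/2}K\bar\gamma^{1/2}\|$.

**Lemma 2.** *Assume A1, let $K,K'$ be fixed, and put $\Delta=\gamma_i-\gamma_j$. With probability at least $1-C/L$, we have $\sigma^2(K)/2\le\hat\sigma^2(K)\le2\sigma^2(K)$. The statistics $\mathrm{tr}(K\hat\Delta)$ and $T(K,K')$ have means $\mathrm{tr}(K\Delta)$ and $\mathrm{tr}(\Delta K\Delta K'^*)$, and*

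$$\mathrm{Var}\,\mathrm{tr}(K\hat\Delta)\le\frac{C\sigma^2(K)}L,$$

$$\mathrm{Var}\,T(K,K')\le C\,\frac{\sigma^2(K\Delta K'^*)+\sigma^2(K'^*\Delta K)}L+C\,\frac{\sigma^2(K)\sigma^2(K')}{L^2}.$$

*Proof.* We have $\mathrm E\langle x,Kx'\rangle^2=\sigma^2(K)$. Two uses of (A.1) give $\mathrm E\langle x,Kx'\rangle^4\le(1+\kappa)^2\sigma^4(K)$, so Chebyshev's inequality proves the first claim. The first variance bound follows from A1 and $\gamma_i\preceq k\bar\gamma$.

Next, $T-\mathrm ET$ equals

$$\mathrm{tr}[(\hat\Delta-\Delta)K\Delta K'^*]+\mathrm{tr}[(\hat\Delta'-\Delta)K'^*\Delta K]+\mathrm{tr}[(\hat\Delta-\Delta)K(\hat\Delta'-\Delta)K'^*].$$

Apply the first variance bound to each term, conditioning on $\hat\Delta'$ in the last. By (A.1),

$$\mathrm E\,\sigma^2\big(K(\hat\Delta'-\Delta)K'^*\big)\le\frac1L\sum_{a\in\{i,j\}}\mathrm E\,|\bar\gamma^{1/2}K\xi_{a1}|^2|\bar\gamma^{1/2}K'\xi_{a1}|^2\le\frac{C\sigma^2(K)\sigma^2(K')}L.\qquad∎$$

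### Proof of Theorem 1

Condition on the first four folds. Under $H_0$ we have $\Delta=0$. By Lemma 2 and Chebyshev's inequality, each comparison in (2.3) and (2.4) rejects with probability at most $C/t_0^2+C/L$. There are $3k(k-1)$ comparisons, so it suffices to take $t_0$ and $n_0$ large. ∎

### Proof of Theorem 2

A basis-free test is a function of the Gram matrix of the $N$ curves $v_{il}$. We construct a null distribution whose Gram matrix is within $\alpha/2$ of this one in total variation.

*Step 1: the null distribution.* Put $F=\bar\gamma G^{-1}=\min(\bar\gamma/\mu,1)$. Let $P$ project on the eigenvectors of $\bar\gamma$ with eigenvalue at least $\mu$. By (3.1), $\mathrm{rank}\,P\le\|F\|^2\le2N$. Define

$$S_i=(G^{-1/2}\gamma_iG^{-1/2})^{1/2},\qquad w=\max_{i,j}\|S_i^2-S_j^2\|,\qquad\tau=\max_{i,j}|\mathrm{tr}(S_i^2-S_j^2)|.$$

Then $Nw^2+\tau^2\le(k+1)c_*$, so we may assume that $w$ is as small as we need. Since $F$ is the average of the $S_i^2$, we have $\|S_i^2-F\|\le w$ and $|\mathrm{tr}(S_i^2-F)|\le\tau$.

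Adjoin to each $z_i$ infinitely many independent standard normal scores with zero loadings. The polar decomposition can then be written as $G^{-1/2}B_i=S_iU_i$ with $U_iU_i^*=I$.

Index the curves by $a=1,\dots,N$, with curve $a$ in group $i(a)$, and put $\zeta_a=U_{i(a)}z_a$. We regard $\zeta_a$ as a sequence of coordinates in the eigenbasis of $\bar\gamma$. The observed centred curves are $G^{1/2}S_{i(a)}\zeta_a$. As null curves we take $\bar\gamma^{1/2}\zeta_a$. These satisfy Assumption A and $H_0$.

For positive compact operators $A$ and $B$,

$$\|A^{1/2}(B^{1/2}-A^{1/2})\|\le\|B-A\|. \tag{A.3}$$

To see this, take matrix entries between eigenbases of $A$ and $B$, and use $\sqrt a\,|\sqrt b-\sqrt a|\le|b-a|$.

Set

$$\Psi_i=P(S_i-F^{1/2}),\qquad D_i=S_i(I+\Psi_i)^{-1},\qquad E_{ij}=D_i^*D_j-F.$$

Since $P=PF^{1/2}$, (A.3) gives $\|\Psi_i\|\le w$. It also gives $\|S_iS_j-F\|\le2w$. The operator $(I+\Psi_i)^{-1}-I$ has rank at most $2N$ and Hilbert–Schmidt norm at most $2w$. Therefore

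$$\|E_{ij}\|\le Cw,\qquad|\mathrm{tr}\,E_{ii}|\le\tau+C\sqrt N\,w. \tag{A.4}$$

Moreover, $PS_i=P(I+\Psi_i)$, so $PD_i=P$. Since $G-\mu I=P(G-\mu I)P$ and $G-\mu I+\mu F=\bar\gamma$,

$$D_i^*GD_j=\bar\gamma+\mu E_{ij}. \tag{A.5}$$

We pass from the observed curves to the null curves through the curves $G^{1/2}D_{i(a)}\zeta_a$. In each of the two comparisons, we keep only the first $q$ coordinates of the $\zeta_a$ and restrict the operators accordingly. As $q\to\infty$, the quadratic forms converge in probability and the traces converge. Total variation is lower semicontinuous under weak convergence, so bounds valid for all large $q$ suffice.

*Step 2: the first comparison.* Let $\mathcal G_t$ be the Gram matrix of the curves $G^{1/2}S_i(I+t\Psi_i)^{-1}\zeta_a$, where $i=i(a)$. Lemma 1(b) applies with $\chi=1$ and the field with components $W_a=-\Psi_i(I+t\Psi_i)^{-1}\zeta_a$. It gives a distance of at most $C\sqrt N\,w$.

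If $J\le2N$, then $P=D_i=I$ and $G=\bar\gamma$, and the proof is complete. From now on let $J>2N$, so that $3N/2\le\|F\|^2\le2N$ after truncation.

*Step 3: a smallest singular value.* Let $Z=(\zeta_1,\dots,\zeta_N)$. We claim that, for some constant $c_1>0$,

$$P\{s_{\min}(FZ)<4c_1\sqrt N\}\le\alpha/8. \tag{A.6}$$

We use random rounding, as in Livshyts (2021). Since $\mathrm E\|FZ\|^2\le2N^2$, there is a constant $b$ such that $\|FZ\|\le bN$ with probability at least $1-\alpha/16$.

On this event, suppose that $|FZx|\le\epsilon b\sqrt N$ for a unit vector $x$, where $\epsilon\le1/2$. Round the coordinates of $x$, independently and without bias, to adjacent multiples of $\epsilon/\sqrt N$. The result $x'$ satisfies $|x'-x|\le\epsilon$, and the mean of $|FZ(x'-x)|^2$ over the rounding is at most $\epsilon^2b^2N$. Thus some lattice point $x'$ with $1/2\le|x'|\le3/2$ has $|FZx'|\le2\epsilon b\sqrt N$.

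A volume comparison shows that there are at most $(C/\epsilon)^N$ lattice points in this shell. For each one, $FZx'/|x'|$ is a linear image $Az$ of the joined scores with $AA^*=F^2$. By Lemma 1(a), the union bound is at most $(C/\epsilon)^N(C\epsilon b)^{3N/2}$. For a small constant $\epsilon$ this is below $\alpha/16$, which proves (A.6).

Define

$$g(Z)=s_{\min}(FZ)-\Big(\sum_{i=1}^k\sum_{b=1}^N|E_{i,i(b)}\zeta_b|^2\Big)^{1/2}.$$

The double sum has mean at most $CNw^2$. So for small $w$, the function $g$ is 2-Lipschitz and $P(g<3c_1\sqrt N)\le\alpha/4$. By mollification, choose a smooth $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le C$, equal to 1 on $\{g\ge3c_1\sqrt N\}$ and supported in $\{g\ge c_1\sqrt N\}$.

*Step 4: the second comparison.* Write $E_{ab}$ for $E_{i(a)i(b)}$, so that $E_{ba}=E_{ab}^*$. By (A.5), the two remaining Gram matrices are the endpoints of

$$(\mathcal G_t)_{ab}=\langle\zeta_a,(\bar\gamma+t\mu E_{ab})\zeta_b\rangle.$$

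Put $\Theta=\mu G^{-1}$ and $F_{ab}=F+t\Theta E_{ab}$. Then $\|\Theta\|_{op}\le1$, $\|F_{ab}\|_{op}\le2$ and $\|F_{ab}\|^2\le CN$. Let $Y_a$ be the matrix with columns $F_{ab}\zeta_b$, $b=1,\dots,N$. Let $h_a\in\mathbb R^N$ have entries $\langle\zeta_a,E_{ab}\zeta_b\rangle/2$.

On the support of $\chi$ we have $s_{\min}(Y_a)\ge g\ge c_1\sqrt N$, so we may define

$$W_a=\Theta Y_a^\dagger h_a,\qquad Y_a^\dagger=Y_a(Y_a^TY_a)^{-1}.$$

Since $\Theta(\bar\gamma+t\mu E_{ab})=\mu F_{ab}$, we get $\langle W_a,(\bar\gamma+t\mu E_{ab})\zeta_b\rangle=\mu(h_a)_b$. Adding the identity with $a$ and $b$ exchanged shows that the derivative of $\mathcal G_t$ along $W=(W_a)$ is $\partial_t\mathcal G_t$.

It remains to bound $W$ on the support of $\chi$. Clearly $|W_a|^2\le C|h_a|^2/N$. For its derivative, use

$$dY^\dagger=(I-Y^\dagger Y^T)\,dY\,(Y^TY)^{-1}-Y^\dagger\,dY^T\,Y^\dagger.$$

Apply each term to $h_a$, and sum the squared norms over all coordinate directions of $Z$. The two sums are bounded respectively by

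$$\max_b\|F_{ab}\|^2\,|(Y_a^TY_a)^{-1}h_a|^2\qquad\text{and}\qquad\|Y_a^\dagger\|^2\max_b\|F_{ab}\|_{op}^2\,|Y_a^\dagger h_a|^2.$$

Both are at most $C|h_a|^2/N$. Using A1 and (A.4), we conclude that

$$\begin{aligned}\kappa\,\mathrm E|\chi W|^2+\mathrm E\|\nabla(\chi W)\|^2&\le\frac CN\sum_a\mathrm E\big(|h_a|^2+\|\nabla h_a\|^2\big)\\&\le CN\max_{i,j}\|E_{ij}\|^2+C\max_i\mathrm{tr}^2E_{ii}\le C(Nw^2+\tau^2).\end{aligned}$$

By Lemma 1(b) and Step 2, the total distance is at most $\alpha/4+C\sqrt{c_*}$. This is at most $\alpha/2$ for small $c_*$. ∎

The next lemma shows that $V$ captures the large eigenvalues. It uses an exchangeability argument familiar from ridge regression (Mourtada and Rosasco, 2022). In the lemma and in the proof of Theorem 3, *with high probability* means with probability at least $1-\alpha/20$.

**Lemma 3.** *Assume A1, and let $\Pi$ be the orthogonal projection on $\bar\gamma^{1/2}V$. There is $C$ such that, if $d\ge CN$, then $\|(I-\Pi)\bar\gamma\|^2\le CN\mu^2$ with high probability.*

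*Proof.* Take independent pooled curves $x_1,\dots,x_{d+1}$, the first $d$ of which span $V$. Put $u_l=\bar\gamma^{1/2}x_l$, $A_j=\sum_{l\le j}u_l\otimes u_l$ and $\nu=(d+1)\mu^2$. Let $\ell=\langle u_{d+1},(A_{d+1}+\nu I)^{-1}u_{d+1}\rangle$.

Exchangeability, Jensen's inequality and (3.1) give

$$(d+1)\mathrm E\ell=\mathrm E\,\mathrm{tr}[A_{d+1}(A_{d+1}+\nu I)^{-1}]\le\mathrm{tr}[\bar\gamma^2(\bar\gamma^2+\mu^2I)^{-1}]\le2N.$$

Since $I-\Pi\preceq\nu(A_d+\nu I)^{-1}$, the Sherman–Morrison formula gives $|(I-\Pi)u_{d+1}|^2\le\nu\ell/(1-\ell)$. If $d\ge4N/\epsilon$, Markov's inequality shows that this is at most $4N\mu^2/\epsilon$ with probability at least $1-\epsilon$.

Given $V$, the variable $|(I-\Pi)u_{d+1}|^2$ has mean $\|(I-\Pi)\bar\gamma\|^2$. By (A.1) and the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/(4+4\kappa)$. Therefore

$$P\{\|(I-\Pi)\bar\gamma\|^2>8N\mu^2/\epsilon\}\le(4+4\kappa)\epsilon.$$

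Choose $\epsilon$ small. ∎

### Proof of Theorem 3

Under (b), apply Lemma 2 to $T(I,I)$ for a maximizing pair of groups. Its mean is $\|\Delta\|^2$, while $\sigma(I)=\|\bar\gamma\|$ and $\sigma(\Delta)\le\|\bar\gamma\|\|\Delta\|$. Also $n$ is large, because $\|\Delta\|\le2k\|\bar\gamma\|$. Chebyshev's inequality gives the conclusion.

By Theorem 2, condition (3.3) implies (a) with $m=n^*(\theta)$. So assume (a). Let $\Delta=\gamma_i-\gamma_j$ attain the maximum in (3.2), and put $\tilde\Delta=G^{-1/2}\Delta G^{-1/2}$. We shall choose $c_0$ small and then $C_1$ large. The other constants do not depend on these two.

By Lemma 1(a), $\dim V=d_0:=\min(d,J)$ almost surely. Consider separately the cases $J\le m$ and $J>m$. They show that, for large $C_1$:

- $md_0/L$ is as small as we wish;
- either $d\ge J$, or $d/N$ is as large as we wish.

*Step 1: new coordinates.* Given $V$, standardize $P_Vx$ to have identity covariance. By A1, its sample second moment over a fold differs from $I$ by at most $\kappa d_0^2/L$ in mean squared Hilbert–Schmidt norm. Choose $c_0$ so small that the difference has norm at most $1/2$ in each of folds 2, 3 and 4, with high probability. Then $\Omega=Q\bar\gamma Q^*$ satisfies $\frac23I\preceq\Omega\preceq2I$.

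Condition on folds 1 and 2. Let $R=\bar\gamma Q^*\Omega^{-1}$ be the population regression operator. Define $\Phi:\mathcal H\to V\oplus\mathcal H$ and two operators on $V\oplus\mathcal H$ by

$$\Phi y=\big(Qy,\ \mu^{-1/2}(I-RQ)y\big),\qquad\Xi=\Phi\bar\gamma\Phi^*,\qquad M=\Phi\Delta\Phi^*.$$

Let $P_1$ and $P_2$ project on the two summands. Since $RQ\bar\gamma^{1/2}=\bar\gamma^{1/2}\Pi$,

$$\Xi=\Omega\oplus\mu^{-1}\bar\gamma^{1/2}(I-\Pi)\bar\gamma^{1/2}.$$

The second block vanishes if $d\ge J$. Otherwise its norm is at most $\mu^{-1}\|(I-\Pi)\bar\gamma\|$, and Lemma 3 applies. So we may assume that $\|\Xi\|^2\le5d_0$.

The operator $X=(G^{-1/2}R,\ \mu^{1/2}G^{-1/2})$ satisfies $X\Phi=G^{-1/2}$ and $\|X\|_{op}^2\le3$. Hence $\tilde\Delta=XMX^*$. The rank of $\mu G^{-1}-I$ is at most $\min(2N,J)\le2d_0$. Thus $X^*X-P_2$ has rank at most $4d_0$, and its operator norm is at most 3. It follows that

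$$\|\tilde\Delta\|\le3\|M\|,\qquad|\mathrm{tr}\,\tilde\Delta-\mathrm{tr}(P_2M)|\le6\sqrt{d_0}\,\|M\|. \tag{A.7}$$

In particular, $M\ne0$.

*Step 2: the regression errors.* For $s=1,2$, regard $H_s=\mu^{-1/2}(\hat R_s-R)$ as an operator from the first summand to the second. Then

$$K_1=\Phi^*P_1\Phi,\qquad K_2/\mu=\Phi^*(P_2+E)\Phi,\qquad E=H_1^*H_2-H_1^*-H_2.$$

The rank of $E$ is at most $2d_0$. Its operator norm need not be small, so we use a weighted norm. With $|M|=(M^2)^{1/2}$, put

$$Y=\Xi/\|\Xi\|+|M|/\|M\|,\qquad\varrho=\|Y^{1/2}EY^{1/2}\|.$$

Note that $\|Y\|\le2$.

Let $Z_s$ be the average of $P_2\Phi x_l\otimes P_1\Phi x_l$ over the fold used for $\hat R_s$. Its summands have mean zero, so (A.1) and the Cauchy–Schwarz inequality give $\mathrm EZ_sZ_s^*\preceq C(d_0/L)\Xi$.

On the event of Step 1, the sample second moment of $Qx_l$ in that fold is at least $I/3$. Hence $H_sH_s^*\preceq9Z_sZ_s^*$, and

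$$\varrho^2\le C\big\{\mathrm{tr}(YZ_1Z_1^*)+\mathrm{tr}(YZ_2Z_2^*)+\mathrm{tr}(Z_1Z_1^*Z_2Z_2^*)\big\}.$$

Since $Z_1$ and $Z_2$ are independent, the right side has mean at most $C(u+u^2)$, where $u=d_0\|\Xi\|/L\le Cn^{-1/4}$. Thus $\varrho\le1/5$ with high probability.

Condition now on the first four folds. For $A\in\{P_1,P_2+E\}$ we have $\|Y^{1/2}AY^{1/2}\|\le3$. Also $\Xi\preceq\|\Xi\|Y$ and $|M|\preceq\|M\|Y$. Factor $M$ as $|M|^{1/2}\,\mathrm{sign}(M)\,|M|^{1/2}$. For $K,K'\in\{K_1,K_2/\mu\}$ we obtain

$$\sigma(K)\le3\|\Xi\|,\qquad\max\{\sigma(K\Delta K'^*),\sigma(K'^*\Delta K)\}\le9\|\Xi\|\|M\|. \tag{A.8}$$

The means of the four statistics $T(K,K')$ add up to

$$\mathrm{tr}[M(I+E)M(I+E)^*]\ge(1-2\varrho-\varrho^2)\|M\|^2\ge\|M\|^2/2. \tag{A.9}$$

Finally, $|\mathrm{tr}(EM)|\le\sqrt{2d_0}\,\varrho\|M\|$. Combining this with (A.7) gives

$$|\mathrm{tr}(K_2\Delta)/\mu-\mathrm{tr}\,\tilde\Delta|\le7\sqrt{d_0}\,\|M\|. \tag{A.10}$$

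*Step 3: rejection.* Rules (2.3) and (2.4) are unchanged when $K_2$ is divided by $\mu$. By (A.9), one of the four statistics has mean at least $\|M\|^2/8$. By Lemma 2 and (A.8), its standard deviation is at most $C(\|M\|\sqrt{d_0/L}+d_0/L)$. Its threshold is at most $Cd_0/L$ with high probability. So there is a constant $C_2$ such that (2.3) rejects with high probability whenever $\|M\|^2\ge C_2d_0/L$.

Suppose instead that $\|M\|^2<C_2d_0/L$. For large $C_1$, (A.7) gives $m\|\tilde\Delta\|^2\le c_*/2$. Since $\mathcal S_m>c_*$, we get $|\mathrm{tr}\,\tilde\Delta|\ge\sqrt{c_*/2}$.

The right side of (A.10) is at most $7\sqrt{C_2}\,d/\sqrt L\le Cc_0$. Choose $c_0$ so small that $|\mathrm{tr}(K_2\Delta)|/\mu\ge\sqrt{c_*}/2$. The standard deviation of $\mathrm{tr}(K_2\hat\Delta)/\mu$ is at most $C\sqrt{d_0/L}$, and so is its threshold with high probability. For large $C_1$, rule (2.4) therefore rejects with high probability.

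Fewer than twenty exceptional events were used, so the power is at least $1-\alpha$. ∎

### Proof of Theorem 4

*Step 1: the alternatives.* Put $p=\min(J,\lfloor c_2m\rfloor)$ and $a^2=A/m$. Here $A$ is a large constant and $c_2$ a small one, both depending only on $(\kappa,k)$. We take $m_0$ so large that $p\ge1$ and $a$ is small; in particular $a\le1/2$.

Identify a $p$-dimensional subspace of $\mathcal H$ with $\mathbb R^p$. Let $\Lambda=\mathrm{diag}(\rho,\rho^2,\dots,\rho^p)$, with $\rho>0$ chosen below. Let $D$ range over the symmetric $p\times p$ matrices with entries $\pm a/p$, so that $\|D\|=a$. Define $\theta_D$ by zero means and

$$B_2=\Lambda^{1/2}(I+D)^{1/2},\qquad B_i=\Lambda^{1/2}\quad(i\ne2).$$

Groups $2,\dots,k$ have independent standard normal scores. Group 1 has independent scores distributed as $(g+u)/\sqrt2$, where $g$ is standard normal and $u$ is an independent standardized Bernoulli$(0.3)$ variable. This law has positive third moment, fourth moment below 3, and log-density with second derivative at least $-2$. Thus Assumption A holds. The same construction with $D=0$ gives a null distribution $\theta_0$.

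*Step 2: a competitor that knows $D$.* Put $L'=\lfloor m/12\rfloor$. From $L'$ paired differences of group 2, compute the leading $p$ eigenvalues $s_r$ and eigenfunctions $f_r$ of their sample second moment. Define $Ty=(s_r^{-1/2}\langle f_r,y\rangle)_{r\le p}$.

From $L'$ disjoint triples in group 1, form the contrasts $(2y-y'-y'')/\sqrt6$. Choose the sign of each $f_r$ so that the sum of the cubed $r$-th coordinates of these contrasts under $T$ is positive. Accept $H_0$ if these instructions do not determine $T$.

Otherwise put $K=T^*DT$. Compute $\hat\sigma(K)$ and $\hat\Delta$, for groups 2 and 1, from three further folds of size $L'$. Reject if $|\mathrm{tr}(K\hat\Delta)|>t_1\hat\sigma(K)/\sqrt{L'}$. This test is basis-free. By Lemma 2, its size is at most $0.1$ when $t_1$ and $m_0$ are large enough.

Under $\theta_D$, the sample second moment above equals $\Lambda^{1/2}RR^T\Lambda^{1/2}$, where $R=R_DR_0$ is lower triangular. Here $R_D$ is the Cholesky factor of $I+D$. Differentiating the factorization along $I+tD$ gives $\|R_D-I\|\le Ca$. The matrix $R_0$ is Bartlett's factor: $L'(R_0)_{rr}^2\sim\chi^2_{L'-r+1}$, and the entries below the diagonal are independent $N(0,1/L')$.

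By Jensen's inequality and comparison with a full Gaussian matrix, the strictly lower part of $R_0$ has expected operator norm at most $2\sqrt{p/L'}$. Chebyshev's inequality and a union bound control its diagonal. So for small $c_2$ and large $m_0$, we have $\|R^{-1}-I\|_{op}\le0.05$ with probability at least $0.99$.

The singular value decomposition of $\Lambda^{1/2}R$ gives $T\Lambda^{1/2}=O^TR^{-1}$. Here $O$ contains the ordered eigenvectors of

$$R^T\Lambda R=\sum_{r=1}^p\rho^r\ell_r\ell_r^T,$$

where $\ell_r^T$ is the $r$-th row of $R$. The sum of the first $r$ terms has as its range the span of the first $r$ coordinate vectors. Its smallest positive eigenvalue is at least $\rho^rs_{\min}^2(R)$, whereas the remaining terms are $O(\rho^{r+1})$. Hence, for fixed $R$, the matrix $O$ approaches the set of diagonal sign matrices as $\rho\to0$.

The law of $R$ does not depend on $\rho$, and there are finitely many $D$. Fix $\rho$ so small that, for every $D$, the matrix $T\Lambda^{1/2}$ is within $0.1$ of a diagonal sign matrix in operator norm, with probability at least $0.98$.

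On this event, each row $b$ of $T\Lambda^{1/2}$ is within $0.1$ of a signed coordinate vector. Then $\sum_lb_l^3$ has that sign and has absolute value at least $0.7$. The corresponding coordinate of a group 1 contrast has third moment equal to a fixed positive multiple of $\sum_lb_l^3$, and its sixth moment is bounded. So each sign is chosen wrongly with probability at most $C/L'$. After reducing $c_2$ if necessary, before fixing $\rho$, a union bound gives

$$\|T\Lambda^{1/2}-I\|_{op}\le0.1$$

with probability at least $0.97$.

When this holds, $\mathrm{tr}[K(\gamma_2-\gamma_1)]\ge0.79a^2$ and $\sigma(K)\le2a$. By Lemma 2, the power is at least $0.9$ when $A$ is large. Hence $n^*(\theta_D)\le m$ for every $D$.

*Step 3: no single test detects all $\theta_D$.* We use the standard second moment method, as in Cai and Ma (2013). Only the Gaussian group 2 differs between $\theta_D$ and $\theta_0$. Let $D$ and $D'$ be independent and uniform. The $\chi^2$ divergence of the uniform mixture from $\theta_0$ satisfies

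$$1+\chi^2=\mathrm E\det(I-DD')^{-n/2}.$$

Since $\|DD'\|\le a^2\le1/4$, we have $-\log\det(I-DD')\le\mathrm{tr}(DD')+a^4$. The trace is a sum of independent random signs whose squared coefficients add up to at most $2a^4/p^2$. Therefore

$$\log(1+\chi^2)\le\frac{n^2a^4}{4p^2}+\frac{na^4}2=\frac{A^2n^2}{4m^2p^2}+\frac{A^2n}{2m^2}.$$

If $n\le c\,m\min(m,J)$ with $c$ small, this gives $\chi^2\le4\varepsilon^2$. The mixture is then within $\varepsilon$ of $\theta_0$ in total variation. The average power of any test over the $\theta_D$ is thus at most its size plus $\varepsilon$, and so is its power at some $\theta_D$. ∎
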